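# Optimal Average Cost per Cycle under Temporal Logic Constraints for MDPs with Tame Convex Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite Markov Decision Process (MDP) with positive costs whose transition probabilities are chosen at each stage by an adversary, from a compact convex set attached to the current state. The sets are assumed to be tame (o-minimal), which allows polytopes, ellipsoids and relative entropy balls. The controller must satisfy a Linear Temporal Logic (LTL) formula almost surely and minimize the worst-case expected average cost per cycle. We prove that the optimal cost over all policies is the least solution of a nested system of limiting Bellman inequalities. Where this cost is finite, we construct ε-optimal policies and characterize when some policy is optimal after every reachable history. A deterministic such policy exists if the uncertainty is independent across controls. For semialgebraic sets and rational data, the cost and the policies are computable.

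## I. Introduction

This paper concerns the control of a finite MDP that must carry out a persistent task, such as surveillance or repeated delivery, at low cost. The task is an LTL formula that must hold with probability one. Following Ding, Smith, Belta and Rus [1], we measure performance by the average cost per cycle (ACPC), where a cycle ends whenever a designated proposition holds.

For known transition probabilities, [1] gives a sufficient condition for optimality. It also gives an algorithm that is guaranteed to find an optimal policy when the accepting end components are unichain. Svoreňová, Černá and Belta [2], building on [3], removed this restriction by using policies with infinite memory. Chen et al. [4] obtained stationary ε-optimal policies for ratio objectives. All these results rest on the decomposition of an MDP into end components.

In practice the probabilities are estimated, and an attacker may influence them. Most work on this situation treats the specification and the cost separately. For uncertain MDPs, temporal objectives are studied in [5], [6], and the average cost per stage with tame data in [7], [8]. For concurrent stochastic games, the two objectives were solved in [10] and [9] respectively, and [11], [12] contain recent complexity results.

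Some work combines the two objectives. Thresholds on the cost per stage together with a parity condition are solved in [13] for turn-based games. In [14] the specification is enforced against an adversary, but the cost is evaluated under known probabilities. Closest to our problem, Niu and Clark [15] carry the approach of [1] over to concurrent games, restricting attention to stationary policies.

We know of no published solution of the constrained ACPC problem over all policies when the probabilities are adversarial. There are three obstacles. The adversary may change the supports of the transitions, so there is no fixed end component decomposition. The criterion is the expectation of an unbounded ratio, so rare long cycles matter. Finally, stationary policies can be worse than the optimum by any factor (Sec. VI).

Our contribution has two parts. Both assume positive costs and tame compact convex uncertainty sets, and neither needs a recurrence or support assumption. First, Theorem V.3 replaces the sufficient condition of [1] by necessary and sufficient conditions. It determines the optimal cost and, when this is finite, whether a policy can attain it after every reachable history. Second, Prop. V.5 makes the solution effective for semialgebraic sets and rational data. In that case the optimal cost can be compared with a rational number in space polynomial in the size of the product of the model with an automaton for the formula.

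The proofs adapt several known ideas. These are the counter of Mertens and Neyman [9], used with tame data in [8], Everett's strict inequalities [16], nested fixed points for parity conditions [10], alternation between cost and progress phases [17], and the resetting of nearly optimal strategies [18]. We prove the versions that we need.

Sec. II fixes notation and Sec. III states the problem. Sec. IV develops the optimality conditions, and Sec. V applies them to LTL synthesis. Sec. VI works out an example and Sec. VII concludes.

## II. Preliminaries

### A. Linear Temporal Logic

LTL formulas over a set $\Pi$ of propositions are interpreted on infinite words over $2^\Pi$. We write $\Box$ for "always" and $\Diamond$ for "eventually".

Every formula can be translated into a deterministic parity automaton of at most doubly exponential size [22]. Each state of this automaton has a *priority* in $\{1,\dots,d\}$. A word satisfies the formula if and only if the largest priority occurring infinitely often in its run is even.

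### B. Tame sets

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals.

We fix one such structure and call its sets *tame*. A function is tame if its graph is. The semialgebraic sets form an o-minimal structure, and so do the sets definable with the exponential function [24]. We use two standard facts [23]:

- Anything defined from tame objects by a first-order formula with real parameters is tame.
- A tame real function on an interval $(0,a)$ is $C^1$ and monotone near $0$.

### C. Uncertain MDPs and probability measure

We write $\Delta(X)$ for the set of distributions on $X$. Norms are maximum norms, and inequalities between vectors are componentwise.

**Definition II.1 (Uncertain MDP).** An uncertain MDP is a tuple $\mathcal M=(S,U,\mathcal D,s_0,\Pi,\mathcal L,g)$, where:

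- $S$ is a finite set of states, with initial state $s_0$ and labeling $\mathcal L:S\to2^\Pi$;
- $U(s)$ is a finite nonempty set of controls, with costs $g(s,u)>0$;
- $\mathcal D(s)\subseteq\Delta(S)^{U(s)}$ is nonempty, compact, convex and tame.

An element $P\in\mathcal D(s)$ assigns a successor distribution $P_u$, viewed as a row vector, to each control $u$. The model is *decoupled* if every $\mathcal D(s)$ is a product $\prod_u\mathcal D(s,u)$.

Ordinary MDPs and interval MDPs are decoupled. A finite concurrent game corresponds to taking for $\mathcal D(s)$ the convex hull of the opponent's moves. If these moves are observed, the last one is recorded in the state.

A *history* is a sequence $s_0u_0s_1\dots s_n$. A *policy* $\sigma$ maps each history to an element of $\Delta(U(s_n))$, and an *adversary* $\tau$ maps it to an element of $\mathcal D(s_n)$. Together with an initial state $s$, they determine a probability measure on infinite plays, with expectation $\mathbb E_s^{\sigma,\tau}$. A history is *reachable* under $\sigma$ if it has positive probability against some adversary.

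## III. Problem Formulation

As in [1], the specification has the form $\phi=\Box\Diamond\pi\wedge\psi$, with $\pi\in\Pi$ and $\psi$ an arbitrary LTL formula. Let $c(s)=1$ if $\pi\in\mathcal L(s)$, and $c(s)=0$ otherwise. The accumulated cost and the cycle index are
$$G_N=\sum_{n=0}^Ng(s_n,u_n),\qquad C_N=1+\sum_{n=1}^Nc(s_n).$$
A policy is *feasible* if $\phi$ holds almost surely against every adversary. Its cost is
$$J(\sigma,s_0)=\sup_\tau\ \limsup_{N\to\infty}\ \mathbb E_{s_0}^{\sigma,\tau}\!\left[\frac{G_N}{C_N}\right].\tag{1}$$

**Problem III.1.** Determine the infimum $J^\star(s_0)$ of (1) over feasible policies, with $\inf\emptyset=\infty$. When it is finite, construct a feasible policy that attains it or comes within a given $\varepsilon>0$ of it.

When every $\mathcal D(s)$ is a singleton, this is the problem of [1], [2].

## IV. Optimality Conditions for the Average Cost per Cycle

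### A. Certificates

The results of this section are applied twice in Sec. V, once to find the optimal cost and once to test whether it is attained. We therefore allow signed costs and restricted randomization.

**Definition IV.1 (Arena).** An arena consists of $S,U,\mathcal D$ as in Def. II.1, together with:

- nonempty compact convex tame sets $F(s)\subseteq\Delta(U(s))$, in which policies must take their values;
- priorities $p:S\to\{1,\dots,d\}$;
- *data* $(g,c)$, with $g(s,u)\in\mathbb R$ and $c(s)\in\{0,1\}$.

A play is *accepted* if its largest recurring priority is even.

A *stage function* is a real function $\rho(s,u)$, and $\rho_n$ denotes $\rho(s_n,u_n)$. Vectors in $\mathbb R^S$ are also read as stage functions, and $xc$ is the pointwise product. For $y\in\mathbb R^S$ put
$$\mathcal B(\rho,y)(s)=\min_{\alpha\in F(s)}\ \max_{P\in\mathcal D(s)}\ \sum_u\alpha(u)\,[\rho(s,u)+P_uy].$$
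The minimum and the maximum commute, by the minimax theorem.

Let $S_k=\{s:p(s)=k\}$ and $S_{\le k}=\{s:p(s)\le k\}$. We write $[x,z]_k$ for the vector equal to $x$ on $S_{\le k}$ and to $z$ elsewhere. Let $E_k$ be the set of pairs $(x,y)\in\mathbb R^S\times\mathbb R^S$ that agree on $S_{\le k}$.

**Definition IV.2 (Certificate).** Let $A_k$ be the set of limits of sequences $(x_i,y_i)\in E_k$ such that
$$\mathcal B\big(\lambda_i(g-x_ic-\eta_i),\,y_i\big)\le x_i\tag{2}$$
for some real numbers $\lambda_i>0$ and $\eta_i$ that both tend to $0$. Define
$$
\begin{aligned}
Z_0&=\{(x,y):\mathcal B(0,y)\le x\},\\
Z_k&=E_k\cap\operatorname{cl}\{(x,y)\in Z_{k-1}:\ y>x\text{ on }S_k\}&&(k\text{ odd}),\\
Z_k&=Z_{k-1}\cap A_k&&(k\ge2\text{ even}).
\end{aligned}
$$
A vector $v$ is a *certificate* of the arena if $(v,v)\in Z_d$.

Note that $Z_k\subseteq E_k$. One may read $x$ as the cost per cycle promised on leaving a state, and $y$ as the promise on arriving there. Inequality (2) says that the promise can be kept. The strict inequality lowers the promise at each visit to an odd priority, which limits the number of such visits.

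### B. From certificates to policies

A *strategy* is either a policy or an adversary. A statement about a strategy is meant to hold from all initial states under consideration and against all opposing strategies.

The *exit time* of a set is the first $n\ge1$ at which $s_n$ lies outside it. Let $T_k$ be the exit time of $S_{\le k}$. Thus $T_0=1$ and $T_d=\infty$.

**Definition IV.3 (Tracking and overrun).** Let $T$ be an exit time. Given $(x,y)$, put $Y_0=x(s_0)$ and $Y_n=y(s_{n\wedge T})$ for $n\ge1$. A strategy *$\delta$-tracks $(x,y)$ up to $T$* if some function $\Phi_n$ of the history, constant from time $T$ on, is a supermartingale and satisfies
$$Y_n\le\Phi_n\le Y_n+\delta.$$
The *overrun* of a stage function $\rho$ is
$$\operatorname{ov}_T(\rho)=\sup_{n\in\mathbb N,\ 0\le n\le T}\ \sum_{m<n}\rho_m\ \ge0.$$

We call a random variable $D\ge0$ *uniformly integrable* (UI) under a strategy if $\sup\mathbb E(D-L)^+\to0$ as $L\to\infty$. The supremum is over initial states and opposing strategies. We use two elementary facts.

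**(F1)** Let $\Phi_n$ stay in an interval of length $\ell>0$, and let $H_n$ count events, at most one per stage. If $\Phi_n+wH_n$ is a supermartingale for some $w>0$, then $\Pr(H_\infty\ge j\lceil2\ell/w\rceil)\le2^{-j}$. Indeed, after any stopping time the expected number of further events is at most $\ell/w$, so Markov's inequality can be iterated.

**(F2)** If $D\le\sum_jD_j$, each $D_j$ is UI, and $\sum_j\sup\mathbb ED_j<\infty$, then $D$ is UI. This follows from $(D-mL)^+\le\sum_{j\le m}(D_j-L)^++\sum_{j>m}D_j$.

The next result is a form of the construction in [9]. We will apply it to both players.

**Proposition IV.4.** *Let $X'\subseteq X\subseteq S$, let $T$ be the exit time of $X'$, let $\rho$ be a stage function, and let $\eta>0$. Let $\lambda\mapsto\xi_\lambda=(x_\lambda,y_\lambda)$ be tame, with $x_\lambda=y_\lambda$ on $X'$ and $\xi_\lambda\to(x,y)$ as $\lambda\downarrow0$. Suppose that one of the players has, for every small $\lambda$ and every $s\in X$, a move ($\alpha$ or $P$) that ensures*
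$$\sum_u\alpha(u)\,[\lambda(\rho(s,u)+\eta)+P_uy_\lambda]\le x_\lambda(s)\tag{3}$$
*against every move of the other. Then, for every $\delta>0$, this player has a strategy that, from initial states in $X$, $\delta$-tracks $(x,y)$ up to $T$ and makes $\operatorname{ov}_T(\rho)$ UI.*

*Proof.* Near $0$, the coordinates of $\xi$ are bounded, monotone and $C^1$, so $\|\xi'\|$ is integrable. Hence on some interval $(0,\bar\lambda]$ there is a $C^1$ function $\omega$ with
$$\omega(0+)=0,\qquad\omega'(\lambda)\ge\|\xi'_\lambda\|+\lambda^{-1/2}.$$
Put $R=\max(1,\|\rho\|)$ and $\kappa=\eta/(8R)$. The map
$$\lambda\mapsto\int_\lambda^{\bar\lambda}\frac{\omega'(t)}{\kappa t}\,dt$$
is a decreasing bijection from $(0,\bar\lambda]$ onto $[0,\infty)$. Let $\lambda(q)$ be its inverse, and put $\chi(q)=\omega(\lambda(q))/\kappa$. Then
$$\chi'(q)=-\lambda(q),\qquad|(\log\lambda)'(q)|\le\kappa\bar\lambda^{1/2}.$$
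We can therefore choose $\bar\lambda$ so small that (3) is available on $(0,\bar\lambda]$, that $(1+1/\kappa)\,\omega(\bar\lambda)\le\delta/2$, and that
$$|\lambda(q')/\lambda(q)-1|\le\min\{1,\eta/(4R)\}\quad\text{whenever }|q'-q|\le R.$$

The player keeps a counter with $q_0=R$ and $q_{n+1}=\max(R,q_n-\rho_n)$. At stage $n$ it uses the move for $\lambda_n=\lambda(q_n)$. The mean value theorem gives
$$\chi(q_{n+1})\le\chi(q_n-\rho_n)\le\chi(q_n)+\lambda_n\rho_n+\eta\lambda_n/4,$$
$$\|\xi_{\lambda_{n+1}}-\xi_{\lambda_n}\|\le\kappa\,|\chi(q_{n+1})-\chi(q_n)|\le\eta\lambda_n/4.$$
For $n<T$ put $\Phi_n=\delta/2+\chi(q_n)+x_{\lambda_n}(s_n)$. Define $\Phi_T$ in the same way with $y$ in place of $x$. Then $Y_n\le\Phi_n\le Y_n+\delta$. For $n<T$, the two estimates and (3) give
$$\mathbb E[\Phi_{n+1}\mid s_0u_0\dots s_n]\le\Phi_n-\eta\lambda_n/2.$$
This proves tracking.

Let $H$ be the number of stages $n<T$ with $q_n<2R$. At these stages $\lambda_n\ge\lambda(2R)$, so $H$ has a uniform geometric tail by (F1). Summing the inequality
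$$\rho_n\le q_n-q_{n+1}+R\,\mathbf 1[q_n<2R]$$
gives $\operatorname{ov}_T(\rho)\le RH$. ∎

We now bring in the parity condition. Fix a stage function $r$. A policy is *$(k,\delta)$-good for $(x,y)$* if:

- **(G1)** it $\delta$-tracks $(x,y)$ up to $T_k$;
- **(G2)** almost surely, $T_k<\infty$ or the play is accepted;
- **(G3)** $\operatorname{ov}_{T_k}(r-\eta)$ is UI for every $\eta>0$.

**Proposition IV.5.** *Let $O\subseteq\mathbb R^S$ be open, and assume the following.*

**(H)** *For every even $k\ge2$, every $(x,y)\in A_k$ with $x\in O$, and all $\delta,\eta>0$, some policy $\delta$-tracks $(x,y)$ up to $T_k$ and makes $\operatorname{ov}_{T_k}(r-\eta)$ UI.*

*Then, for every $k$ and $\delta>0$, every $(x,y)\in Z_k$ with $x\in O$ has a $(k,\delta)$-good policy. This policy can be taken deterministic if the policies in (H) are deterministic and the minimum in $\mathcal B$ is always attained by a single control.*

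*Proof.* We use induction on $k$. For $k=0$, play a minimizer in $\mathcal B(0,y)$ and take $\Phi=Y$.

Below we concatenate policies. Conditionally on the past, a newly started policy faces some adversary from some initial state, so its guarantees apply.

*Odd $k$.* Choose $(x',y')\in Z_{k-1}$ within $\delta/3$ of $(x,y)$, with $x'\in O$ and $y'\ge x'+w$ on $S_k$ for some $w>0$. Let $\delta'=\min(\delta/3,w/2)$. Use a $(k-1,\delta')$-good policy for $(x',y')$, and restart it whenever the play enters $S_k$ before $T_k$.

Let $\Phi$ be the tracking function of the current copy, taking its new value at a restart. A restart in state $t$ lowers this value from at least $y'(t)$ to at most $x'(t)+\delta'$, hence by at least $w/2$. So $\Phi$ is a supermartingale, and the number of restarts has a uniform geometric tail by (F1).

The function $\Phi$ $\delta'$-tracks $(x',[x',y']_k)$, which is within $\delta/3$ of $(x,y)$. Thus $\Phi+\delta/3$ proves (G1). Almost surely there is a last copy, which gives (G2).

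The total overrun is at most the sum of the overruns of the copies. Each of these is UI, and its expectation is at most a constant times the probability that the copy starts. So (F2) gives (G3).

*Even $k$.* Put $\delta_j=\delta2^{-j-1}$ and $\eta_j=2^{-j}$. Until $T_k$, play rounds $j=1,2,\dots$, each with two phases.

1. In the *cost phase*, follow for $L_j$ stages the policy given by (H) for $\delta_j$ and $\eta_j$.
2. In the *progress phase*, follow a $(k-1,\delta_j)$-good policy for $(x,y)$ until a transition enters a state of priority at least $k$.

Let $D_j$ and $D'_j$ be the overruns of $r-\eta_j$ in these two phases, with value $0$ if the phase never starts. They are UI, with bounds that do not depend on the lengths $L_1,L_2,\dots$. So we can choose $L_j\ge1$ with
$$\sup\mathbb E(D'_j-L_j\eta_j)^+\le2^{-j},\qquad\sup\mathbb E(D_{j+1}-L_j\eta_j)^+\le2^{-j}.$$

Let $\Phi$ be the tracking function of the current phase plus the tolerances $\delta_i$ of all later phases. Phases change only in $S_{\le k}$, where $x=y$, so $\Phi$ does not increase at a change. The tolerances of all phases sum to $\delta$, which proves (G1).

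Suppose $T_k=\infty$. If there are infinitely many rounds, the largest recurring priority is $k$. Otherwise some progress phase lasts forever, and then the play is almost surely accepted. This proves (G2).

For (G3), fix $\eta>0$ and choose $m$ with $3\eta_m\le\eta$. A completed cost phase $j\ge m$ contributes at most $D_j-2L_j\eta_j$ to the sum of $r-\eta$. The next two phases start only after it is completed, so each may use half of the credit $2L_j\eta_j$. Therefore
$$\operatorname{ov}_{T_k}(r-\eta)\le I+D_m+\sum_{j\ge m}\big[(D'_j-L_j\eta_j)^++(D_{j+1}-L_j\eta_j)^+\big],$$
where $I$ is the sum of the overruns of $r-\eta$ in the phases of the first $m-1$ rounds. The variable $I$ is UI, because cost phases have bounded length and progress phases satisfy (G3). Now apply (F2). ∎

**Proposition IV.6.** *Let $v$ be a certificate and let $\varepsilon,\delta>0$. Then $(v,v)$ has a $(d,\delta)$-good policy for $r=g-(v+\varepsilon)c$.*

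*Proof.* We check (H) for $O=\{x:x<v+\varepsilon\}$. Let $(x,y)\in A_k$ with $x\in O$.

For fixed $\lambda>0$, the triples $(x',y',\eta')$ with $(x',y')\in E_k$ that satisfy (2) form a nonempty closed set. Let $(x_\lambda,y_\lambda,\eta_\lambda)$ be the lexicographically least of its points nearest to $(x,y,0)$. This curve is tame. Its distance from $(x,y,0)$ has lower limit $0$ as $\lambda\downarrow0$ and is monotone near $0$, so it tends to $0$.

Given $\eta>0$, for small $\lambda$ we have $g-x_\lambda c-\eta_\lambda\ge(r-\eta)+\eta/2$. Apply Prop. IV.4 to the controller, with $X=S$, $X'=S_{\le k}$, $\rho=r-\eta$ and margin $\eta/2$. ∎

### C. From policies to certificates

For an accepted play define
$$f=\inf\Big\{t\ge0:\ \liminf_{N\to\infty}\frac1N\sum_{n<N}(g_n-tc_n)\le0\Big\},$$
and put $f=\infty$ on all other plays. The lower limit is a continuous nonincreasing function of $t$, so it is nonpositive for every real $t\ge f$. Deleting a prefix of the play does not change $f$. Let
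$$V(s)=\inf_\sigma\sup_\tau\mathbb E_s^{\sigma,\tau}f.$$

Fix $M>0$. For $z\in[0,M]^S$ define
$$f_{k,z}=\begin{cases}z(s_{T_k})&\text{if }T_k<\infty,\\ \min(f,M)&\text{otherwise,}\end{cases}\qquad V_k(z)(s)=\inf_\sigma\sup_\tau\mathbb E_s^{\sigma,\tau}f_{k,z}.$$
Each $V_k$ is a monotone nonexpansive map of $[0,M]^S$ into itself.

**Proposition IV.7.** *If $x=V_k(z)$ and $\max x<M$, then $(x,[x,z]_k)\in A_k$.*

*Proof.* Put $y=[x,z]_k$ and $r=g-xc$.

*Step 1.* Let $\varepsilon>0$ satisfy $\max x+2\varepsilon<M$. We construct a policy $\sigma$ that $2\varepsilon$-tracks $(x,y)$ up to $T_k$ and ensures
$$\liminf_N\frac1N\sum_{n<N}r_n\le2\varepsilon\quad\text{almost surely on }\{T_k=\infty\}.\tag{4}$$

Choose $\sigma_0$ with $\sup_\tau\mathbb E_s^{\sigma_0,\tau}f_{k,z}\le x(s)+\varepsilon$ for all $s$. For a history $h$ ending before $T_k$, let $\beta(h)$ be the worst-case expectation of $f_{k,z}$ under the continuation of $\sigma_0$ after $h$. It is at least the value of $x$ at the last state. From time $T_k$ on, put $\beta=z(s_{T_k})$.

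Under $\sigma_0$, the process $\beta$ is a supermartingale, because the adversary can choose nearly best responses separately after each successor history. It also bounds the conditional expectation of $f_{k,z}$. Lévy's convergence theorem therefore gives $f_{k,z}\le\lim\beta$ almost surely.

The policy $\sigma$ applies $\sigma_0$ to a stored history. Whenever $n<T_k$ and $\beta$ of the stored history exceeds $x(s_n)+2\varepsilon$, it resets the stored history to $s_n$. Let $\Phi_n$ be $\beta$ of the stored history, after any reset. Then $\Phi$ is a tracking function with tolerance $2\varepsilon$. Each reset lowers it by at least $\varepsilon$, so by (F1) there are finitely many resets almost surely.

A reset can occur at only countably many histories. After each of them, and after the initial state, the law of the play agrees with its law under $\sigma_0$ on the event that no further reset occurs. Hence $f_{k,z}\le\Phi_\infty$ almost surely.

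On $\{T_k=\infty\}$ we have $\Phi_\infty<M$, so $f\le\Phi_\infty$. We also have $\liminf x(s_n)\ge\Phi_\infty-2\varepsilon$. These two inequalities imply (4).

*Step 2.* For $\lambda>0$, the map
$$w\mapsto\max\Big\{x,\ \frac{\lambda x+\mathcal B(\lambda r,[w,z]_k)}{1+\lambda}\Big\}$$
is a contraction of the set $\{w:x\le w\le M+\|r\|\}$. Its fixed point $w_\lambda$ is bounded and tame in $\lambda$, so it has a limit $w\ge x$ as $\lambda\downarrow0$. The fixed point equation gives
$$\mathcal B\big(\lambda(r-(w_\lambda-x)),\,[w_\lambda,z]_k\big)\le w_\lambda,\tag{5}$$
with equality wherever $w_\lambda>x$. If $w=x$, then (5) implies (2) for the pairs $(w_\lambda,[w_\lambda,z]_k)$ with $\eta=\|w_\lambda-x\|$, and the proof is finished.

*Step 3.* Suppose instead that $X=\{s:w(s)>x(s)\}$ is nonempty, and put $m=\min_X(w-x)$. For small $\lambda$, we have $w_\lambda-x\ge3m/4$ on $X$, and (5) is an equality there. By the minimax theorem, at each $s\in X$ the adversary has a move $P$ with
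$$\sum_u\alpha(u)\big[\lambda(3m/4-r(s,u))-P_u[w_\lambda,z]_k\big]\le-w_\lambda(s)\quad\text{for all }\alpha\in F(s).$$

Take $\varepsilon<m/4$ in Step 1. Apply Prop. IV.4 to the adversary with the curve $-(w_\lambda,[w_\lambda,z]_k)$, the set $X'=X\cap S_{\le k}$, the function $\rho=m/2-r$, margin $m/4$ and tolerance $\varepsilon$. Let this adversary play against $\sigma$ from some $s\in X$, and let $T\le T_k$ be the exit time of $X'$.

The overrun of $\rho$ is almost surely finite. So on $\{T=\infty\}$ the lower average of $r$ is at least $m/2$, which (4) excludes. Thus $T<\infty$ almost surely. At $s_T$ the vectors $[w,z]_k$ and $y$ agree. Optional stopping for the two bounded tracking functions gives
$$w(s)-\varepsilon\le\mathbb E\,y(s_T)\le x(s)+2\varepsilon.$$
This contradicts $w(s)-x(s)\ge m$. ∎

**Proposition IV.8.** *If $V$ is finite at every state, the arena has a certificate $v$ with $0\le v\le V$.*

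*Proof.* Take $M>\max V$. We prove by induction on $k$ that, for every $z\in[0,M]^S$,
$$x=V_k(z)\ \text{ and }\ \max x<M\quad\Longrightarrow\quad(x,[x,z]_k)\in Z_k.\tag{6}$$
The case $k=d$ proves the proposition, since $0\le V_d(z)\le V$. The case $k=0$ holds because $V_0(z)=\mathcal B(0,z)$.

Let $k\ge1$, and put $\Gamma(w)=V_{k-1}([w,z]_k)$. If a play reaches $S_k$ at time $T_{k-1}$, its payoff $f_{k,z}$ equals that of the remaining play. From that state the controller can guarantee at most $x+\varepsilon$. Against any continuation, the adversary can obtain at least $x-\varepsilon$. Since $\varepsilon$ is arbitrary, $\Gamma(x)=x$.

For even $k$, the induction hypothesis now gives $(x,[x,z]_k)\in Z_{k-1}$, and Prop. IV.7 gives membership in $A_k$.

Let $k$ be odd. We first show that every fixed point $w\in[0,M]^S$ of $\Gamma$ satisfies $w\le x$. Fix a policy and an initial state $s$, and cut the play into pieces at its entries into $S_k$ before $T_k$. If piece $j$ starts in state $t$, let the adversary respond so that the expected payoff $f_{k-1,[w,z]_k}$ of that piece is at least $w(t)-\varepsilon2^{-j}$.

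Let $\Xi_j=w(t)$ if piece $j$ starts in $t$, and $\Xi_j=f_{k,z}$ if it never starts. Then $\Xi_1=w(s)$ and $\mathbb E\,\Xi_{j+1}\ge\mathbb E\,\Xi_j-\varepsilon2^{-j}$. A play with infinitely many pieces is not accepted and has payoff $M$, so $\limsup\Xi_j\le f_{k,z}$ on every play. The reverse Fatou lemma gives $\mathbb Ef_{k,z}\ge w(s)-\varepsilon$. Hence $w\le x$.

For $0<a<1$, let $x_a$ be the fixed point of the contraction $w\mapsto\Gamma((1-a)w+aM)$. By monotonicity $x_a\ge x$. Every limit point of $x_a$ as $a\downarrow0$ is a fixed point of $\Gamma$, so $x_a\to x$.

Let $y_a$ equal $x_a$ on $S_{\le k-1}$, equal $(1-a)x_a+aM$ on $S_k$, and equal $z$ elsewhere. For small $a$ we have $\max x_a<M$. Then $(x_a,y_a)\in Z_{k-1}$ by induction, and $y_a>x_a$ on $S_k$. Since $y_a\to[x,z]_k$, this proves (6). ∎

## V. Synthesizing Robust Policies under LTL Constraints

### A. The product construction

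Let $\mathcal P$ be the product of $\mathcal M$ with a parity automaton for $\phi$. Its states are pairs $(s,q)$. The first component moves as in $\mathcal M$, and the second reads $\mathcal L(s)$. Controls, uncertainty sets, $g$ and $c$ are inherited from $s$, and the priority from $q$.

Histories from the initial states of $\mathcal M$ and $\mathcal P$ correspond bijectively, and a play satisfies $\phi$ exactly when it is accepted in $\mathcal P$. So we work in $\mathcal P$, and $S$ now denotes its state set. Feasibility, $J$ and $J^\star$ are defined from every state of $\mathcal P$.

For $X\subseteq S$ and $s\in X$, let
$$U_X(s)=\{u:P_u(X)=1\text{ for all }P\in\mathcal D(s)\}.$$
Call $X$ *invariant* if all these sets are nonempty. It then defines an arena $\mathcal P_X$ with state set $X$, controls $U_X$, sets $F(s)=\Delta(U_X(s))$ and data $(g,c)$.

The next result links Sec. IV with the criterion (1).

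**Proposition V.1.** *Fix a policy $\sigma$ and an initial state $s$ of $\mathcal P$.*

*(a) If $\sigma$ is feasible, then $\sup_\tau\mathbb E_s^{\sigma,\tau}f\le J(\sigma,s)$.*

*(b) Let $v\in\mathbb R^S$. Suppose that, against every adversary, $\Phi_n\ge v(s_n)$ is a bounded supermartingale and $\operatorname{ov}_\infty(g-vc-\eta)$ is integrable for every $\eta>0$. Then $J(\sigma,s)\le\Phi_0$.*

*Proof.* (a) If $t>\liminf G_N/C_N$, then $G_N-tC_N\le0$ infinitely often. So $f\le\liminf G_N/C_N$ on accepted plays, and Fatou's lemma applies.

(b) Let $0<\eta<g_{\min}=\min g$, and let $D$ be the overrun for $\eta$. Since $N+1\le G_N/g_{\min}$,
$$(1-\eta/g_{\min})\,G_N\le\sum_{n=0}^N\Phi_nc_n+D.$$
This forces $C_N\to\infty$ almost surely. It also bounds $G_N/C_N$ by a constant multiple of the integrable variable $1+D$.

Dividing by $C_N$, and letting first $N\to\infty$ and then $\eta\to0$, gives $\limsup G_N/C_N\le\Phi_\infty$. By the reverse Fatou lemma, $\limsup\mathbb E[G_N/C_N]\le\mathbb E\Phi_\infty\le\Phi_0$. ∎

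### B. The optimal cost and optimal policies

Let $W=\{s:J^\star(s)<\infty\}$.

**Definition V.2 (Strong optimality).** A policy is *strongly optimal* from $s$ if, after every reachable history from $s$, its continuation from the last state $t$ is feasible and has cost $J^\star(t)<\infty$.

In particular, such a policy attains $J^\star(s)$. For an invariant set $X\subseteq W$ and $t\in X$, put
$$F_X(t)=\Big\{\alpha\in\Delta(U_X(t)):\ \sum_u\alpha(u)P_uJ^\star\le J^\star(t)\ \text{ for all }P\in\mathcal D(t)\Big\}.$$
If all these sets are nonempty, let $\mathcal P_X^\star$ be the arena obtained from $\mathcal P_X$ by using the sets $F_X$ and the data $(g-J^\star c,\,0)$. Restricting to value-preserving moves is a standard device; see [19] for finite concurrent games.

**Theorem V.3.** *Let $\mathcal M$ be a finite uncertain MDP with positive costs and tame compact convex uncertainty sets, and let $\phi$ be as in Sec. III.*

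*(i) For every state $s$ of the product,*
$$J^\star(s)=\min\{v(s):\ X\ni s\text{ is invariant and }v\text{ is a certificate of }\mathcal P_X\},\tag{7}$$
*with $\min\emptyset=\infty$. If $W\neq\emptyset$, then $W$ is invariant and $J^\star|_W$ is a certificate of $\mathcal P_W$.*

*(ii) For every $\varepsilon>0$, one policy is feasible and has cost at most $J^\star(s)+\varepsilon$ from every $s\in W$.*

*(iii) A strongly optimal policy from $s\in W$ exists if and only if there is an invariant $X$ with $s\in X\subseteq W$ such that $\mathcal P_X^\star$ is defined and has the zero vector as a certificate.*

*(iv) If $\mathcal M$ is decoupled, there is a deterministic policy that is strongly optimal from every $s\in W$.*

*Proof of (i) and (ii).* Let $v$ be a certificate of $\mathcal P_X$. The policy of Prop. IV.6 is feasible from every state of $X$. Apply Prop. V.1(b) to $v+\varepsilon$ and $\Phi+\varepsilon$. It shows that the cost of this policy is at most $v+\varepsilon+\delta$. Hence $J^\star\le v$ on $X$.

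Conversely, let $V$ be the function of Sec. IV-C for the whole product, and put $X=\{s:V(s)<\infty\}$. By Prop. V.1(a), $V\le J^\star$, so $W\subseteq X$.

A policy with finite worst-case expectation of $f$ never reaches a state outside $X$. Otherwise the adversary could reach that state with a fixed positive probability and then make the conditional expectation of $f$ arbitrarily large. Thus $X$ is invariant, and restricting to $\mathcal P_X$ does not change $V$ on $X$.

If $X\neq\emptyset$, Prop. IV.8 gives a certificate $v$ of $\mathcal P_X$ with $v\le V$. Then $v\le V\le J^\star\le v$ on $X$. So $X=W$ and $V=J^\star$. This proves (i), and the first paragraph gives (ii).

*Proof of (iii).* Write $v=J^\star$. Suppose that $0$ is a certificate of $\mathcal P_X^\star$. The second datum of this arena is zero, so Prop. IV.6 gives a feasible policy under which $\operatorname{ov}_\infty(g-vc-\eta)$ is integrable for every $\eta>0$. The policy takes values in $F_X$, so $v(s_n)$ is a supermartingale.

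These three properties pass to the continuation after any reachable history. Indeed, an adversary can reach the history with positive probability and then continue in any prescribed way. Prop. V.1(b) with $\Phi_n=v(s_n)$ now shows that every such continuation is optimal.

Conversely, let $\sigma$ be strongly optimal, and let $X$ consist of the last states of its reachable histories. Then $X\subseteq W$ is invariant. Consider a reachable history ending in $t$. By Prop. V.1(a) and the equality $V=v$, the continuation has worst-case expectation of $f$ equal to $v(t)$. The adversary may choose any $P$ and then respond nearly optimally, so the move of $\sigma$ belongs to $F_X(t)$.

Thus $v(s_n)$ is a bounded supermartingale, and it bounds the conditional expectation of $f$. Lévy's theorem gives $f\le\lim v(s_n)$ almost surely. So almost every play is accepted and satisfies
$$\liminf_N\frac1N\sum_{n<N}(g-vc)_n\le0.$$
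The same holds for the continuations of $\sigma$, which start from all states of $X$. Hence the function $V$ of the arena $\mathcal P_X^\star$ is zero. By Prop. IV.8, the zero vector is a certificate.

*Proof of (iv).* Work in $\mathcal P_W$, with $v=J^\star$ and $r=g-vc$. Because the model is decoupled, the minimum in $\mathcal B$ is always attained by a single control. For each deterministic stationary policy $\mu$ and each $k$, put
$$\theta(\mu,k)=\inf_{h\in\mathbb R^W}\ \max_{s\in S_{\le k},\ P\in\mathcal D(s)}\big[r(s,\mu(s))+P_{\mu(s)}h-h(s)\big]\in[-\infty,\infty).$$
There are finitely many such numbers. Choose $\gamma>0$ below all the positive ones, and let $O=\{x:\|x-v\|<\gamma\}$. We verify (H) for $r$ and $O$.

Let $(x,y)\in A_k$ with $x\in O$. Along a subsequence, a single $\mu$ attains the minima in (2). In the limit $P_{\mu(s)}y\le x(s)$ for all $s$ and $P$, so $\mu$ tracks $(x,y)$ with $\Phi=Y$.

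Taking $h=y_i/\lambda_i$ in (2) gives $\theta(\mu,k)\le\|x_i-v\|+\eta_i$. Hence $\theta(\mu,k)<\gamma$, and so $\theta(\mu,k)\le0$. For each $\eta>0$ there is therefore an $h$ with
$$r(s,\mu(s))+P_{\mu(s)}h\le h(s)+\eta/2\qquad(s\in S_{\le k},\ P\in\mathcal D(s)).$$
Up to $T_k$, the $n$-th partial sum of $r-\eta$ is then at most a constant, plus a martingale with uniformly bounded increments, minus $n\eta/2$. Azuma's inequality and a union bound over $n$ give the overrun a uniform exponential tail. This proves (H).

Prop. IV.5 now gives a deterministic $(d,\delta)$-good policy for $(v,v)$. By (G1), every control $u$ that it uses at a reachable history ending in $s$ satisfies $\max_PP_uv\le v(s)+\delta$. There are finitely many pairs $(s,u)$, so for small $\delta$ this implies $\max_PP_uv\le v(s)$. Thus $v(s_n)$ is a supermartingale, and strong optimality follows as in (iii). ∎

**Remark V.4 (Known probabilities).** Consider an accepting end component of an ordinary MDP. Give priority $2$ to its accepting states and priority $1$ to the others.

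The Bellman equation of [1], with gain $\bar J$ and bias $h$, can be written as $\tilde h=\mathcal B(g-\bar Jc,\tilde h)$, where $\tilde h=h-\bar Jc$. It implies (2) with $x=y=\bar J+\lambda\tilde h$ and $\eta=\lambda\|\tilde h\|$. Membership in $Z_1$ is automatic. To see this, let $y$ be $\bar J$ plus a small multiple of the least expected time to hit an accepting state, and take $x=\mathcal B(0,y)$.

So the constant $\bar J$ is a certificate without the recurrence condition of [1]. For ordinary MDPs, part (iv) recovers the existence of optimal policies proved in [2].

### C. Computation

Suppose that the costs are rational and that each $\mathcal D(s)$ is given by a Boolean combination of polynomial inequalities with integer coefficients. The synthesis procedure has four steps.

1. Construct $\mathcal P$.
2. Compute $Z_d$ for each invariant $X$, and obtain $J^\star$ from (7). Stop if the initial state is not in $W$.
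3. Test the condition of Theorem V.3(iii). If it holds, return the strongly optimal policy constructed there.
4. Otherwise, return the policy of Theorem V.3(ii) for the requested rational $\varepsilon$.

**Proposition V.5.** *For such inputs the procedure is effective. The finite values of $J^\star$ are computable algebraic numbers, and the returned policy is a program that maps histories to distributions with algebraic entries. For rational $\vartheta$, deciding $J^\star(s)\le\vartheta$ is in PSPACE when the input is the product, with $d$ and the degrees written in unary.*

*Proof.* All the sets and tests involved are first-order definable over the real algebraic numbers. Quantifier elimination [25] therefore computes them. It also computes the points, curves and moves chosen in Sec. IV-B.

In Prop. IV.4 the curve is now semialgebraic. Its Puiseux expansion shows that $\omega(\lambda)=\lambda^{1/m}$ is admissible for some integer $m$ and rational $\bar\lambda$, and these can be found by search. Then $\lambda(q)$ is an algebraic function. The tail bounds in (F1) and (F2) are explicit, so the lengths $L_j$ can be computed. Hence the policy is computable.

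For the space bound we use two facts about prenex formulas over the reals with two quantifier blocks [25, Chs. 13–14], [26]. The truth of such a sentence is decidable in PSPACE. Such a formula of size $n$ has a quantifier-free equivalent whose degrees and coefficient bit sizes are at most $2^{\mathrm{poly}(n)}$. Our treatment of small parameters follows ideas from [20], [21].

Enumerate the invariant sets $X\ni s$, and fix one. Write $\mathsf Ht$ for "for all sufficiently small $t>0$". We must decide
$$\mathsf Ht_1\ \exists v:\quad t_1\|v\|\le1,\quad v(s)\le\vartheta,\quad(v,v)\in Z_d.$$
Unfold Def. IV.2 from the top. Each closure condition has the form $\zeta\in\operatorname{cl}\bigcup_{w>0}\Lambda_w$. Here $\Lambda_w$ is the closed set obtained by replacing $y>x$ with $y\ge x+w$, or $\lambda>0$ with $\lambda\ge w$. For $A_k$, the point $\zeta$ is $(x,y,0,0)$.

For fixed values of the parameters already introduced, all the other conditions define a compact set. So we may replace the closure condition by
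$$\exists\zeta':\quad\zeta'\in\Lambda_w,\quad\|\zeta'-\zeta\|\le e,$$
and append $\mathsf He\,\mathsf Hw$ to the list of small parameters, in front of all existential variables. One implication is immediate and the other follows by compactness. The new conditions again define a compact set, so the step can be repeated.

Each Bellman inequality has the form $\exists\alpha\,\forall P$. After $d$ replacements we thus obtain a sentence $\mathsf Ht_1\dots\mathsf Ht_m\,\Psi(t)$, where $\Psi$ is an $\exists\forall$ formula of polynomial size.

Consider the polynomials in a quantifier-free equivalent of $\Psi$, which need not be computed. Choose a power of two $Q=2^{\mathrm{poly}(n)}$ that exceeds their degrees, and such that $2^Q$ exceeds the sum of the absolute values of the coefficients of each. Under the prefix $\mathsf Ht_1\dots\mathsf Ht_m$, a nonzero polynomial has the sign of the coefficient whose exponent $(a_m,\dots,a_1)$ is lexicographically least. It has the same sign at $t_i=2^{-Q^i}$, since there this monomial exceeds every other by a factor of at least $2^Q$.

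These values of $t_i$ can be defined by polynomially many squaring equations. What remains is an $\exists\forall$ sentence of polynomial size. ∎

**Remark V.6 (Complexity).** The product can be doubly exponential in the formula. For a fixed formula, the space bound is polynomial in the size of $\mathcal M$. For ordinary MDPs, linear programming methods such as [4] remain more efficient.

## VI. Case Study

A robot starts in state 1 and must satisfy $\Box\Diamond\,\mathtt{pickup}\wedge\Box\Diamond\,\mathtt{upload}$, with $\pi=\mathtt{pickup}$. Put $h=2+\sqrt2$ and $\nu=h+1$. Each stage costs $1$, except in state 5, where it costs $K>\nu$.

| State | Labels | Dynamics |
|---|---|---|
| 1 (entrance) | none | Door $i\in\{1,2\}$ leads to 2 with probability $1-b_i$, and otherwise the robot stays. The adversary chooses $b_1,b_2\ge0$ with $b_1^2+b_2^2\le1$. |
| 2 | pickup | The robot moves to 1 or to 3, as it chooses. |
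| 3 (corridor) | none | The adversary chooses $a\in[0,1]$. *Wait* leads to 4 with probability $a$, and otherwise stays. *Cross* leads to 5 with probability $a$, and otherwise to 4. |
| 4 | upload | The robot moves to 1. |
| 5 (damaged) | both | Absorbing. |

Finite cost already forces infinitely many pickups almost surely. So we may use priority 2 on states 4 and 5, and priority 1 elsewhere.

We check that $v=(\nu,\nu,\nu,\nu,K)$ is a certificate. Choosing a door uniformly succeeds with probability at least $1-1/\sqrt2=1/h$. For $A_2$, take $\eta=0$, $\lambda\le1$ and
$$x=y=\big(\nu+\lambda h,\ \ \nu,\ \ \nu+\lambda\nu+(K+1)\sqrt\lambda,\ \ \nu+\lambda\nu,\ \ K\big).$$
Inequality (2) holds if the robot chooses a door uniformly, returns from 2 to 1, and crosses with probability $\sqrt\lambda$.

For $Z_1$, take $y=(\nu+3t,\nu+2t,\nu+t,\nu,K)$ and $x=\mathcal B(0,y)$. Choosing a door uniformly, moving from 2 to 3, and crossing with probability $t/K$ shows that $x<y$ on states 1, 2 and 3. Both vectors tend to $v$ as $t\downarrow0$. Thus $J^\star(1)\le\nu$.

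For a lower bound, let the adversary use $b_1=b_2=1/\sqrt2$. The stays in state 1 are then independent and geometric with mean $h$. By the strong law and Fatou's lemma, the cost against such an adversary is at least
$$\nu+(K-\nu)\Pr(\text{state 5 is reached}).$$
Hence $J^\star(1)=3+\sqrt2$.

This cost is not attained. Against the constant choice $a=0$, a feasible policy must cross with positive probability after some reachable history. Choosing $a=1$ there makes state 5 reachable. So Theorem V.3(iv) fails without decoupling.

Finally, consider a feasible policy whose nonzero crossing probabilities are bounded away from zero. This covers all deterministic policies, and all stationary randomized policies on a product with a finite deterministic automaton. Let the adversary choose $a=1$ when the crossing probability is positive, and $a=0$ otherwise. Each departure from state 3 then leads to state 5 with probability bounded below, so feasibility forces state 5 to be reached almost surely. The cost of such a policy is therefore at least $K$, which can be arbitrarily large while the optimal cost stays $3+\sqrt2$.

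## VII. Conclusions

We have characterized the optimal worst-case average cost per cycle under an almost-sure LTL constraint, for finite MDPs with positive costs and tame compact convex uncertainty at each state. When this cost is finite, the same certificates produce ε-optimal policies and determine whether a strongly optimal policy exists. One always exists in the decoupled case. For semialgebraic sets and rational data, the solution is effective.

Three questions remain. For coupled uncertainty, we have not decided whether the optimum is attained by a policy that need not be strongly optimal. For relative entropy balls the characterization holds, but we give no exact algorithm. Partial observation of the state, proposed as future work in [1], is not covered.
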